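# Nearly linear Newton steps for optimal centroidal Voronoi tessellations in the plane

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A Newton step for a planar centroidal Voronoi tessellation with $k$ generators costs $O(k^{3/2})$ operations by nested dissection. We show that a nearly linear cost is attainable for every positive Lipschitz density on a convex polygon, provided that the energy is within a factor $1+O(k^{-1/3})$ of its minimum and the Hessian is positive definite. Here nearly linear means $O(k)$ exact arithmetic operations, up to powers of the logarithms of $k$, the smallest eigenvalue and the tolerance. The resulting two-level scheme halves the error at each step near any non-degenerate optimal quantizer, for any number of generators. Our cost bound is proportional to the Lipschitz constant. When this constant may be of order $\sqrt k$, we prove that Newton systems at optimal quantizers are, up to logarithms, as hard as dense positive definite systems of order $\sqrt k$.

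KEY WORDS: centroidal Voronoi tessellations; optimal quantization; Lloyd–Newton method; two-level method; uniform convergence; nested dissection

## 1. INTRODUCTION

Let $\rho$ be a positive density on a convex polygon $\Omega$, and let $\mathbf z=\{z_i\}_{i=1}^k$ be distinct points of $\Omega$, called *generators*. The Voronoi cell $V_i$ is the part of $\Omega$ for which $z_i$ is a nearest generator. Its mass and centroid are

$$M_i=\int_{V_i}\rho\,dy,\qquad T_i(\mathbf z)=M_i^{-1}\int_{V_i}y\,\rho\,dy .$$

A fixed point of the *Lloyd map* $\mathbf T$ defines a centroidal Voronoi tessellation (CVT). The CVTs are the critical points of the energy

$$\mathcal H(\mathbf z)=\sum_{i=1}^k\int_{V_i}|y-z_i|^2\rho\,dy,$$

whose global minimizers are the *optimal quantizers*. Their uses in compression, mesh generation and resource placement are reviewed in Reference [1].

Lloyd's method [2] iterates $\mathbf T$. It converges for a broad class of densities [3], but is slow for large $k$. Du and Emelianenko [4] proposed to accelerate it by Newton and multilevel iterations. In their operation count, the dominant term is the $O(k^{3/2})$ cost of solving the Newton system, and they expected linear complexity to be possible for well-distributed points. They also observed convergence rates independent of $k$ in the plane. The corresponding theorem [4, 5] is one-dimensional and assumes an almost constant density.

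Later work developed quasi-Newton methods [6], optimization-based multigrid [7] and graph Laplacian preconditioning [8], whose efficiency in the plane is supported by experiments. A proof faces two difficulties. The optimal tessellation is unknown, even for a constant density on a square. Moreover, the Hessian is a difference of positive semidefinite matrices and need not be diagonally dominant, so the solvers of Reference [9] do not apply. To our knowledge, the best bound that is insensitive to conditioning is still that of nested dissection [10]. Fast matrix multiplication with exponent $\omega$ lowers it to $O(k^{\omega/2})$ [11].

In this paper we establish the expected complexity, up to logarithms, at configurations of low energy. Let the density have bounded ratio $\max\rho/\min\rho$ and relative Lipschitz constant at most $\Lambda$, where $1\le\Lambda\le\sqrt k$. If the energy is within a factor $1+\theta$ of its minimum, then a positive definite Hessian system can be solved in

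$$\Lambda k+(\theta k)^{3/2}$$

operations, up to logarithmic factors in $k$, the smallest eigenvalue and the tolerance (Theorem 3.1). The method is deterministic, and the density need be neither close to a constant nor generic. Near any non-degenerate optimal quantizer it gives a non-linear iteration with convergence factor $1/2$ (Corollary 3.1). For $\Lambda$ of order $\sqrt k$ the bound returns to $k^{3/2}$. In that regime a nearly linear solver would solve dense $n\times n$ positive definite systems of polynomial condition number in nearly $n^2$ operations, even if it only handled optimal quantizers that form a square grid (Theorem 4.1).

The proof draws on several earlier ideas. The hexagonal structure of good planar quantizers goes back to Fejes Tóth [12], with stability results in References [13–15]. Continuum deformations of the honeycomb are studied in Reference [16]. Keeping full resolution only near lattice defects is the principle of the quasicontinuum method [17]. The approximation of locally harmonic functions by small spaces underlies hierarchical matrices [18] and spectral generalized finite elements [19, 20]. Our reduction from dense systems is in the spirit of Kyng and Zhang [21].

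Section 2 shows that a low-energy tessellation has few defects, and that away from them the Hessian is equivalent to a Laplacian. Section 3 turns this into an algorithm. Rapidly varying densities are treated in Section 4.

## 2. THE HESSIAN AT LOW ENERGY

### 2.1. Some technical lemmas

Fix a convex polygon $\Omega_0$ and a density $\rho_0>0$ with $\operatorname{Lip}\rho_0\le\Lambda\min\rho_0$, where $1\le\Lambda\le\sqrt k$. In Sections 2 and 3, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $\Omega_0$ and on an upper bound for $\max\rho_0/\min\rho_0$. Arithmetic is exact, and the evaluation of an elementary function counts as one operation.

We dilate the domain to $\Omega=\sqrt k\,\Omega_0$ and multiply the density by a constant, so that

$$\int_\Omega\sqrt\rho\,dy=k,\qquad c\le\rho\le C,\qquad \operatorname{Lip}\rho\le C\eta,\qquad \eta=\Lambda/\sqrt k. \tag{1}$$

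This changes neither energy ratios nor the Jacobian $\mathbf{dT}$.

Write $i\sim j$ if $V_i$ and $V_j$ share a side $F_{ij}$. This adjacency graph is planar, and sums over $i\sim j$ run over unordered pairs. Let $M=\operatorname{diag}(M_iI_2)$. The energy is $C^2$ at distinct generators in $\Omega$, with $\nabla\mathcal H=2M(\mathbf z-\mathbf T)$ and

$$\frac12u^{\mathsf T}\nabla^2\mathcal H\,u=\sum_iM_i|u_i|^2-\sum_{i\sim j}\int_{F_{ij}}\frac{\big((y-z_i)\cdot u_i-(y-z_j)\cdot u_j\big)^2}{|z_i-z_j|}\,\rho\,ds \tag{2}$$

(see References [1, 6, 22]). At a CVT we have $\nabla^2\mathcal H=2M(I-\mathbf{dT})$.

We use two classical results.

**Lemma 2.1** (Fejes Tóth [12]; see also Reference [14])
If $V$ is a convex $n$-gon and $z\in\mathbb R^2$, then

$$\int_V|y-z|^2dy\ge c_n|V|^2,\qquad c_n=\frac1{2n}\Big(\frac13\tan\frac\pi n+\cot\frac\pi n\Big).$$

Equality holds only for a regular $n$-gon centred at $z$. The numbers $c_n$ decrease strictly to $1/(2\pi)$.

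**Lemma 2.2** (Lipton, Rose and Tarjan [10])
A positive definite matrix of order $P$ with a planar graph has a Cholesky factorization, after reordering, with $O(P\log P)$ entries. The ordering and factorization can be computed in $O(P^{3/2})$ operations.

If the entries are blocks of order at most $b$, the same elimination multiplies these bounds by $b^2$ and $b^3$, respectively.

Until Theorem 3.1 we assume $\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant.

### 2.2. The number of defects

**Lemma 2.3**
There is an explicit configuration with $\mathcal H\le c_6k+C\eta^{2/3}k$.

*Proof*
Cut $\Omega$ by a square grid of mesh $\ell=\eta^{-2/3}$ into $O(k/\ell^2)$ convex pieces. Let $\rho_S$ be the mean of $\rho$ on a piece $S$. In the Taylor expansion of $\sqrt\rho$ about $\rho_S$, the linear term has integral zero. Since $\eta^2\ell^4=\ell$, this gives

$$\sqrt{\rho_S}\,|S|\le\int_S\sqrt\rho\,dy+C\ell .$$

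For $\tau\in[0,1]$, tile the plane by regular hexagons of area $v=(1+\tau)/\sqrt{\rho_S}$, and keep the centres of those that meet $S$. Only $O(\ell)$ of them meet $\partial S$. A hexagon $V\subset S$ contributes at most $c_6v\int_V\rho+C\eta$ to the energy. Summing over the pieces, we obtain at most $k/(1+\tau)+Ck/\ell$ points, with energy at most $c_6(1+\tau)k+Ck/\ell$.

Take for $\tau$ a large multiple of $1/\ell$, so that there are at most $k$ points. Project them onto $\Omega$ and add points until there are $k$ distinct ones. Neither operation increases the energy. □

Let $a(y)$ be the side of the regular hexagon of area $\rho(y)^{-1/2}$. Fix a small constant $\delta$, to be chosen in Proposition 2.2. We call $V_i$ *regular* if it is a hexagon disjoint from $\partial\Omega$, and if its six side lengths and the six distances from $z_i$ to its vertices are all within $\delta$ of $a(z_i)$. Every other cell is a *defect*.

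**Proposition 2.1**
If $\mathcal H(\mathbf z)\le(1+\theta)\min\mathcal H$, then the number $m$ of defects satisfies

$$m\le C(\theta+\eta^{2/3})k .$$

Moreover, $\min\mathcal H\ge c_6k-C\eta k$.

*Proof*
We may assume $\theta\le1$, so that $\mathcal H(\mathbf z)\le Ck$. Let $V_i$ have $n_i$ sides, and put

$$\rho_i=\min_{V_i}\rho,\qquad v_i=\sqrt{\rho_i}\,|V_i|,\qquad J_i=\rho_i\int_{V_i}|y-z_i|^2dy .$$

Thus $v_i$ and $J_i$ are the area and second moment of $\rho_i^{1/4}(V_i-z_i)$. With $n=n_i$, define

$$\begin{aligned}\varphi_i&=J_i-2c_6v_i+c_6+\frac{n-6}{750}\\&=(J_i-c_nv_i^2)+c_n\Big(v_i-\frac{c_6}{c_n}\Big)^2+\Big[c_6-\frac{c_6^2}{c_n}+\frac{n-6}{750}\Big].\end{aligned}$$

The bracket vanishes for $n=6$ and exceeds $10^{-4}$ otherwise. This follows from $c_3=0.192450\ldots$, $c_4=1/6$, $c_5=0.161856\ldots$, $c_6=0.160375\ldots$ and $c_n>1/(2\pi)$. Hence $\varphi_i\ge0$.

Let $R_i=\max_{V_i}|y-z_i|$. Contracting $V_i$ by the factor $1/4$ towards a farthest point gives a subset of area $|V_i|/16$ at distance at least $R_i/2$ from $z_i$. Therefore

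$$R_i^2|V_i|\le64\int_{V_i}|y-z_i|^2dy. \tag{3}$$

The Cauchy–Schwarz inequality now gives $\sum R_i|V_i|\le Ck$, and (1) yields $\sum v_i\ge k-C\eta k$.

At every vertex other than a corner of $\Omega$, the angles of the cells average at most $2\pi/3$. All these angles sum to $\pi\sum(n_i-2)$, so $\sum(n_i-6)\le C$. Altogether,

$$0\le\sum_i\varphi_i\le\mathcal H(\mathbf z)-c_6k+C\eta k. \tag{4}$$

This proves the lower bound on the energy.

Consider any sequence of cells with $\varphi_i\to0$. Eventually $n_i=6$, and $v_i\to1$, $J_i\to c_6$. The rescaled cells are bounded by (3). By Lemma 2.1, each of their limits is a regular hexagon of unit area centred at the origin. Also $\rho(z_i)-\rho_i=O(\eta)$ for bounded cells. Thus, for small $\eta_0$, there is $c>0$ such that a cell with $\varphi_i<c$ is regular unless it meets $\partial\Omega$. Such cells have area and diameter of order one, so $O(\sqrt k)=O(\eta k)$ of them meet $\partial\Omega$. The bound on $m$ follows from (4) and Lemma 2.3. □

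In particular, the configuration of Lemma 2.3 has $\theta=O(\eta^{2/3})$. So does every iterate of an energy-decreasing method started from it.

### 2.3. Analysis away from the defects

Put $r=3\max a$. This bounds the diameter of a regular cell and the distance from its generator to any neighbouring generator. An axis-parallel square $S$ of side $\ell$ is *clean* if it contains a generator, no defect has its generator within distance $10r$ of $S$, and

$$1\le\ell\le c_0\eta^{-1/3}.$$

Here $c_0$ is a small constant, also chosen in Proposition 2.2.

The $5r$-neighbourhood $S^+$ of a clean square is covered by regular cells and meets no other cell. Indeed, if $y\in S^+$ belongs to a regular cell, then $y$ is interior to $\Omega$. Every cell containing $y$ has its generator within $r$ of $y$, and is therefore regular. The part of $S^+$ covered by regular cells is thus non-empty, closed and relatively open.

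All cell angles in $S^+$ are close to $120^\circ$. Exactly three cells therefore meet at each vertex there, and their generators form an almost equilateral Delaunay triangle.

A *vector on* $S$ is a vector $u$ with $u_i=0$ for $z_i\notin S$. We write

$$D(u)=\sum_{i\sim j}|u_i-u_j|^2 .$$

**Lemma 2.4**
Let $S$ be clean and $0\le\mu\le1$. The following hold for vectors on $S$.

1. $|u|^2\le C\ell^2D(u)$.
2. Divide $S$ into equal squares of side $h\ge1$, and let $\Pi$ be the orthogonal projection onto the vectors that are constant on each. Then $|u-\Pi u|^2\le Ch^2D(u)$.
3. There is a positive definite matrix $Z$, applicable in $O(\ell^2\log(2\ell))$ operations, with $u^{\mathsf T}Z^{-1}u\asymp D(u)+\mu|u|^2$.

*Proof*
We use an auxiliary grid, as in Reference [23]. Take a square lattice of small constant spacing. For $z_i\in S$, the lattice point $x_i$ nearest to $z_i$ is interior to $V_i$. Define $\bar u(x)=u_i$ at lattice points $x\in V_i$, breaking ties arbitrarily, and $\bar u=0$ outside $\Omega$. Neighbouring lattice points with different values lie in adjacent cells. Hence

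$$|u|^2\le|\bar u|^2\le C|u|^2,\qquad|\nabla\bar u|^2\le CD(u),$$

where $\nabla$ denotes lattice differences. Parts 1 and 2 follow from the Poincaré inequalities on lattice rectangles.

Let $\Delta$ be the positive five-point Dirichlet Laplacian on a lattice square containing $S$ with a margin between $2r$ and $3r$. For a lattice function $w$, let $Rw$ be the vector on $S$ with entries $w(x_i)$. Each term of $D(Rw)$ is controlled by a lattice path of bounded length, from $x_i$ to $x_j$ or to the boundary. Each lattice edge is used boundedly often, so $D(Rw)\le C|\nabla w|^2$. Since $R\bar u=u$,

$$\min_{Rw=u}w^{\mathsf T}(\Delta+\mu I)w\asymp D(u)+\mu|u|^2 .$$

The left side equals $u^{\mathsf T}Z^{-1}u$ for $Z=R(\Delta+\mu I)^{-1}R^{\mathsf T}$. This matrix is applied by the fast sine transform. □

The orientation of the hexagons may vary across a clean square. We therefore estimate the Hessian triangle by triangle, without comparing it with a fixed lattice.

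**Proposition 2.2**
If $\delta$ and $c_0$ are small enough, then $u^{\mathsf T}\nabla^2\mathcal H\,u\asymp D(u)$ for every vector $u$ on a clean square $S$.

*Proof*
First let the density be identically one, with the same generators. Let $\mathcal T$ be the set of Delaunay triangles with a vertex in $S$. Within each of them, the nearest generator is one of its three vertices. Each cell with generator in $S$ lies in the interior of the union of its six triangles. These properties persist under a small displacement along $u$, and the union of the triangles of $\mathcal T$ does not change.

Consequently, the total area of $\mathcal T$ is constant under the displacement, and the energy is a constant plus $\sum_{K\in\mathcal T}e(K)$. Here $e(K)$ is the integral over $K$ of the squared distance to its nearest vertex.

For an acute triangle with sides $l_1,l_2,l_3$ and circumradius $R$, integration over the six right triangles at the circumcentre gives (compare Reference [24])

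$$e(K)=\frac{|K|}{12}\,(l_1^2+l_2^2+l_3^2-4R^2).$$

In complex notation, write the vertices counterclockwise as $z_0+\alpha\zeta^j+\beta\zeta^{-j}$, where $\zeta=e^{2\pi\mathrm i/3}$ and $j=0,1,2$. Then

$$|K|=\frac{3\sqrt3}4(|\alpha|^2-|\beta|^2),\qquad\sum l_j^2=9(|\alpha|^2+|\beta|^2),\qquad R=\frac{|\alpha^3-\beta^3|}{|\alpha|^2-|\beta|^2}.$$

Thus $e$ is smooth near the equilateral triangles $\beta=0$, and

$$\frac{16}{\sqrt3}\,e=5|\alpha|^4-4|\alpha|^2|\beta|^2+O(|\beta|^3).$$

Let $a$ be the value of $a(y)$ at the centre of $S$, and let $(\dot\alpha,\dot\beta)$ be the increments caused by $u$. At $|\alpha|=a$, $\beta=0$, the second-order term is

$$10a^2|\dot\alpha|^2+20\big(\operatorname{Re}\bar\alpha\dot\alpha\big)^2-4a^2|\dot\beta|^2. \tag{5}$$

This form is indefinite. However, the constancy of the total area gives

$$\sum_{\mathcal T}(|\dot\alpha|^2-|\dot\beta|^2)=0.$$

We may therefore subtract $7a^2(|\dot\alpha|^2-|\dot\beta|^2)$ on every triangle without changing the sum. After this subtraction, (5) lies between $3a^2$ and $23a^2$ times $|\dot\alpha|^2+|\dot\beta|^2$.

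The actual triangles have $|\alpha|-a$ and $\beta$ of size $O(\delta+\eta\ell)$. By continuity, the same bounds hold for them with $2$ and $24$ in place of $3$ and $23$. The sum of $|u_i-u_j|^2$ over the sides of a triangle is $9(|\dot\alpha|^2+|\dot\beta|^2)$. This proves the claim for a constant density.

By (2), replacing $\rho$ with its value at the centre of $S$ changes the quadratic form by at most

$$C\eta\ell|u|^2\le C\eta\ell^3D(u)\le Cc_0^3D(u).$$

This error is absorbed when $c_0$ is small. □

## 3. A TWO-LEVEL ALGORITHM

We consider the matrix

$$A=\nabla^2\mathcal H(\mathbf z)+\mu I\succeq\lambda I,\qquad0\le\mu\le1,\quad0<\lambda\le1, \tag{6}$$

where the lower bound $\lambda$ is given. The shift $\mu$ allows for regularized Newton steps. Put $p=\lceil C_*\log(2k/\lambda)\rceil$, with $C_*$ a large constant.

Section 2 says nothing about $A$ near the defects, and they may make it nearly singular. We will keep all unknowns there and approximate the solution elsewhere with an error exponentially small in $p$.

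### 3.1. Space decomposition

Start from a grid of half-open squares of side $c_0\eta^{-1/3}/3$, ignoring throughout any square without generators. Let $3Q$ be the concentric triple of $Q$, and let $\ell_0$ be a large constant. For small $\eta_0$, the initial side exceeds $\ell_0$. Treat each square $Q$ as follows.

- If $3Q$ is clean, *accept* $Q$. Its generators form one aggregate.
- Otherwise, if its side is at least $2\ell_0$, divide it into four and treat the parts in the same way.
- Otherwise, make each of its generators a separate aggregate.

Two aggregates are adjacent if they contain adjacent generators.

**Lemma 3.1**
The number of aggregates is $P=O(\eta^{2/3}k+m\log k)$. They are found in $O(k\log k)$ operations, and their adjacency graph is planar.

*Proof*
There are $O(\eta^{2/3}k)$ initial squares and $O(\log k)$ levels, each processed in $O(k)$ operations. On each level, a defect prevents the acceptance of $O(1)$ squares. A final unaccepted square contains $O(1)$ generators of regular cells. This gives the count.

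Contracting connected sets preserves planarity, so it remains to show that the generators in an accepted square $Q$ induce a connected graph. Consecutive edge directions at such a generator differ by less than $70^\circ$. Each coordinate quadrant therefore contains an edge making an angle of at least $10^\circ$ with both axes.

Starting from any generator in $Q$, fix the quadrant pointing towards the centre and follow such edges. If $\ell_0$ is large, a bounded number of steps within $Q$ leads to a generator at distance more than $r$ from $\partial Q$. Any two generators at that distance are connected through the cells met by the segment between them. These cells have their generators in $Q$. □

We next assign a coarse space to each aggregate. Fix a large integer $C_1$, and call an accepted square *large* if its side $\ell$ is at least $C_1p$. Any aggregate that does not come from a large square keeps all its unknowns, of which there are $O(p^2)$.

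Let $Q$ be large and $S=3Q$. Write $A_S$ for the principal submatrix of $A$ on $S$, and $G=A_S^{-1}$. By Lemma 2.4 and Proposition 2.2, we have $\|A_S\|\le b$ for a constant $b$, and $\|G\|\le C\ell^2$. Also, $Z$ is a uniform preconditioner for $A_S$. Thus $O(p\log p)$ damped Richardson steps define a symmetric matrix $G_Q$ with

$$(1-p^{-C_2p})\,G\preceq G_Q\preceq G, \tag{7}$$

where $C_2$ is a large constant. One application of $G_Q$ costs $O(\ell^2p^3)$ operations.

Divide $S$ into $(C_1p)^2$ equal squares, and let $Y$ be the space of vectors that are constant on each. The coarse space on $Q$ is

$$W_Q=\{(G_Q^{\,p}\,y)|_Q:\ y\in Y\},\qquad\dim W_Q=O(p^2). \tag{8}$$

**Lemma 3.2**
Let $v$ be a vector on $S=3Q$ such that $(A_Sv)_i=0$ whenever $z_i\in S$ is at distance more than $r$ from $\partial S$. Then

$$\operatorname{dist}(v|_Q,W_Q)\le6\cdot2^{-p}|v| .$$

*Proof*
Put $d=\lfloor\ell/(2r)\rfloor\ge2p$ and $\sigma=b(p/d)^2$. The matrix $A_S$ couples only generators at distance at most $r$. Hence $A_S^jv$ vanishes on $Q$ for $1\le j\le d$, and $q(A_S)v=v$ on $Q$ for every polynomial $q$ of degree $d$ with $q(0)=1$.

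Take for $q$ the normalized Chebyshev polynomial of $[\sigma,b]$. It satisfies $|q|\le1$ on $[0,b]$, and

$$|q|\le2\Big(\frac{1-p/d}{1+p/d}\Big)^d\le2e^{-2p}\quad\text{on }[\sigma,b].$$

Let $w$ be the component of $q(A_S)v$ belonging to eigenvalues at most $\sigma$. Then

$$|w|\le|v|,\qquad\big|(v-w)|_Q\big|\le2e^{-2p}|v| .$$

Let $E$ be the spectral projection of $A_S$ for $[0,2\sigma]$, and $\Pi$ the orthogonal projection onto $Y$. For $x$ in the range of $E$, Lemma 2.4 and Proposition 2.2 give

$$|x-\Pi x|^2\le C\Big(\frac{\ell}{C_1p}\Big)^2\sigma|x|^2\le\frac12|x|^2$$

when $C_1$ is large. So $E\Pi E\succeq E/2$, and there is $y\in Y$ with $Ey=A_S^pw$ and $|y|\le2\sigma^p|v|$. It follows that

$$|G^py-w|=|G^p(I-E)y|\le(2\sigma)^{-p}|y|\le2^{1-p}|v| .$$

Finally, $\sigma\|G\|\le Cp^2$. By (7), for large $C_2$,

$$|(G_Q^{\,p}-G^p)y|\le2p^{1-C_2p}(Cp^2)^p|v|\le2^{1-p}|v| .$$

Adding the three errors proves the lemma. □

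### 3.2. Description of the algorithm and computational complexity

**Algorithm 3.1. Two-level cycle for the Newton system**

*Input:* the generators $\mathbf z$ and their Voronoi diagram; $A$ and $\lambda$ as in (6); a right-hand side $f$.

*Output:* an approximation $Bf$ to $A^{-1}f$.

*Method:*

1. Mark the defects and form the aggregates.
2. Compute an orthonormal basis of the coarse space on each aggregate. Let $U$ have these vectors, extended by zero, as its columns.
3. Form $U^{\mathsf T}AU$ and factor it by block nested dissection.
4. On each large square $Q$, put $u'|_Q=\big(G_Q(f|_{3Q})\big)|_Q$. Put $u'=0$ elsewhere.
5. Return $Bf=u'+U(U^{\mathsf T}AU)^{-1}U^{\mathsf T}(f-Au')$.

Steps 1 to 3 form the setup and do not depend on $f$. If $\eta>\eta_0$, we instead take $B=A^{-1}$, factored by Lemma 2.2.

**Theorem 3.1**
Let the polygon and density be as in Section 2.1. Let $\mathbf z$ be any $k$ distinct points of $\Omega$ with $\mathcal H(\mathbf z)\le(1+\theta)\min\mathcal H$, and assume (6). Then

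$$\|I-BA\|\le\tfrac14$$

in both the Euclidean norm and the $A$-norm. The setup costs

$$O\Big(\big(\Lambda k+(\theta k)^{3/2}\big)\log^8(2k/\lambda)\Big)$$

operations, and each application of $B$ costs $O\big(k\log^5(2k/\lambda)\big)$.

*Proof*
If $\eta>\eta_0$, then $k^{3/2}=O(\Lambda k)$ and Lemma 2.2 suffices. Assume $\eta\le\eta_0$, and let $u=A^{-1}f$. Formula (2) and the positivity of $A$ give $\|A\|\le Ck$.

For a large square $Q$, the vector $v=u|_S-G(f|_S)$ satisfies the hypothesis of Lemma 3.2, and $|v|\le Ck^2|u|$. On $Q$ we have

$$u-u'=v+(G-G_Q)(f|_S).$$

By Lemma 3.2 and (7), this lies within $Ck^22^{-p}|u|$ of $W_Q$. On the other aggregates the coarse space is complete. There are at most $k$ aggregates, so

$$\operatorname{dist}(u-u',\operatorname{range}U)\le Ck^{5/2}2^{-p}|u| .$$

Step 5 gives the best coarse correction in the $A$-norm. Therefore

$$\|u-Bf\|_A\le Ck^32^{-p}|u| .$$

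Since $|x|\le\lambda^{-1/2}\|x\|_A$ for all $x$, the relative error in either norm is at most $Ck^3\lambda^{-1/2}2^{-p}$. This is below $1/4$ for large $C_*$.

It remains to count operations. The accepted squares are disjoint and lie in $\Omega$, so their areas sum to $O(k)$. Each space (8) needs $O(p^3)$ applications of $G_Q$, for a total of $O(kp^6)$ operations. The matrix $A$ has $O(k)$ entries, and each row of $U$ has $O(p^2)$. Orthonormalization and the formation of $U^{\mathsf T}AU$ thus cost $O(kp^4)$.

The coarse matrix has blocks of order $O(p^2)$ and a planar block graph. By Lemmas 2.2 and 3.1 and Proposition 2.1, its factorization costs

$$O(P^{3/2}p^6)=O\big((\eta+\theta^{3/2})k^{3/2}p^8\big).$$

As $\eta k^{3/2}=\Lambda k$, this proves the setup bound. Step 4 costs $O(kp^3)$. Step 5 costs $O(kp^2+p^4P\log P)=O(kp^5)$. □

For a fixed density and $\theta=O(k^{-1/3})$, there are $O(k^{2/3})$ defects. Nested dissection on a planar problem of that size costs $O(k)$, which explains the result.

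### 3.3. The Lloyd–Newton iteration

The Newton iteration of Reference [4] uses the matrix $I-\mathbf{dT}$. Near a non-degenerate CVT, the same operator $B$ serves both for that matrix and for the non-linear problem.

**Corollary 3.1**
Under the assumptions of Section 2.1, let $\mathbf z^*$ be a CVT with $\mathcal H(\mathbf z^*)\le(1+O(\eta^{2/3}))\min\mathcal H$ and $\nabla^2\mathcal H(\mathbf z^*)\succeq\lambda I$, where $0<\lambda\le1$. There is a ball $\mathcal B$ about $\mathbf z^*$ with the following properties. Set up $B$ at any $\mathbf z^0\in\mathcal B$ with $\mu=0$, at a cost of $O(\Lambda k\log^8(2k/\lambda))$.

1. The iteration
$$\mathbf z^{n+1}=\mathbf z^n-2BM(\mathbf z^n)\big(\mathbf z^n-\mathbf T(\mathbf z^n)\big)$$
satisfies $|\mathbf z^{n+1}-\mathbf z^*|\le\frac12|\mathbf z^n-\mathbf z^*|$. Each step needs one evaluation of the masses and centroids and $O(k\log^5(2k/\lambda))$ further operations.
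2. For all $\mathbf z\in\mathcal B$, we have $\|I-2BM(\mathbf z)(I-\mathbf{dT}(\mathbf z))\|\le\frac12$. Each Lloyd–Newton system in $\mathcal B$ is thus solved to relative error $\varepsilon$ by $O(\log(1/\varepsilon))$ cycles.

If $\mathbf z^*$ is an optimal quantizer, the radius of $\mathcal B$ can be taken to be $c\lambda$.

*Proof*
Choose $\mathcal B$ so that both $\nabla^2\mathcal H$ and $2M(I-\mathbf{dT})$ stay within $\lambda/20$ of $\nabla^2\mathcal H(\mathbf z^*)$, and $\mathcal H\le\mathcal H(\mathbf z^*)+1$. Theorem 3.1 applies at $\mathbf z^0$ with $\lambda/2$, and gives $\|B\|\le5/(2\lambda)$. Any matrix $A'$ within $\lambda/10$ of $\nabla^2\mathcal H(\mathbf z^0)$ then satisfies $\|I-BA'\|\le1/2$. This proves part 2. For part 1, take for $A'$ the mean Hessian on the segment from $\mathbf z^*$ to $\mathbf z^n$.

Now let $\mathbf z^*$ be optimal and $k\ge2$. Let $s$ be the smallest distance between generators and $R$ the covering radius. We recall why $s\asymp R\asymp1$ (see also Reference [25]). Deleting one generator of a closest pair raises the energy by at most $CsR^3$. Reinserting it at a point that realizes $R$ lowers the energy by at least $cR^4$. Hence $s\ge cR$, while comparison of areas gives $R\ge c$ and $s\le C$.

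The cells therefore have area and diameter of order one, and their centroids lie at distance at least $c$ from $\partial\Omega$. These bounds persist in a ball of constant radius about $\mathbf z^*$.

In that ball, $F_{ij}$ is an interval cut from a bisector by boundedly many half-planes. Every cutting line that meets it does so at an angle bounded away from zero. For the bisector with a third generator, this holds because the three generators are separated and lie on a circle of bounded radius. For a side of $\Omega$, use the reflection of $z_i$ in that side as the third point.

The endpoints of $F_{ij}$ are thus locally maxima and minima of functions with bounded derivatives. By (1) and (2), the Hessian entries are uniformly Lipschitz, and the derivatives of the masses are bounded. Each row and column has boundedly many entries, so $\nabla^2\mathcal H$ is uniformly Lipschitz in operator norm. Differentiating $\nabla\mathcal H=2M(\mathbf z-\mathbf T)$ also gives

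$$\|\nabla^2\mathcal H-2M(I-\mathbf{dT})\|\le C|\mathbf z-\mathbf T|\le C|\mathbf z-\mathbf z^*| .$$

The radius $c\lambda$ is therefore admissible. □

At an optimal quantizer the masses are of order one, so the smallest Hessian eigenvalue is comparable to the spectral gap of $\mathbf{dT}$. The asymptotic cost per digit of Lloyd's method is proportional to the reciprocal of that gap. The cost above depends only on its logarithm.

## 4. DENSITIES THAT VARY ON THE SCALE OF A CELL

We now show that optimality and an even distribution of the generators do not by themselves simplify the Newton system. Constants in this section are absolute.

### 4.1. Prescribing the Hessian

Let $\Omega=[0,L]^2$ and $k=L^2$, and let $\mathbf z^*$ consist of the centres of the unit squares. For a side $e$ shared by squares $i$ and $j$, let $\nu=z_j^*-z_i^*$ be a coordinate unit vector and $\tau$ the other one. Put

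$$a_e=\nu\cdot(u_i+u_j),\qquad b_e=\tau\cdot(u_i-u_j),\qquad\gamma=\tfrac1{100}.$$

**Lemma 4.1**
Let $0\le t\le1$, $\frac15\le\beta_e\le\frac13$ and $|t_e|\le\gamma$. Suppose that the matrix $A$ defined by

$$\tfrac12u^{\mathsf T}Au=(1+t)|u|^2-\sum_e\big(\beta_ea_e^2+t_ea_eb_e+\gamma b_e^2\big) \tag{9}$$

is positive definite. Then one can construct in $O(k)$ operations a density with $c\le\rho\le C$ and $\operatorname{Lip}\rho\le C$, for which $\mathbf z^*$ is the unique optimal quantizer up to labelling and $\nabla^2\mathcal H(\mathbf z^*)=A$.

*Proof*
We choose first a small constant $\delta$, and then a much smaller constant $w$. Let $(x,s)$ be the coordinates along $(\nu,\tau)$ from the midpoint of $e$.

Take a combination $g_e(s)$ of the three tent functions of half-width $1/20$ centred at $0$ and $\pm1/5$, such that

$$\int_{-1/2}^{1/2}(1,s,s^2)\,(g_e+w)\,ds=(4\beta_e,t_e,\gamma).$$

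The outer tents have total mass $25(\gamma-\beta_e/600)+O(w)$, and their masses differ by $5t_e$. All three coefficients are therefore positive and bounded.

Let $\rho$ be the sum of the constant $w$, the *ridges* $g_e(s)(1-|x|/w)_+$, and one conical *bump* within distance $\sqrt w$ of each $z_i^*$. The constant and the ridges have mass $O(w)$ per square. We can thus choose the mass and centre of each bump so that its square has mass $1+t$ and centroid $z_i^*$. On $e$, the expression squared in (2) is $l_e(s)=a_e/2+sb_e$. Hence $\mathbf z^*$ is a CVT with Hessian $A$.

Let $\mathbf z$ be an optimal quantizer, and suppose that $n_0$ centres have no generator within distance $\delta$. Mark a nearest generator for every other centre, which leaves $n_0$ generators unmarked. Adding the $n_0$ uncovered centres as generators lowers the energy by at least $n_0\delta^2/4$.

Now delete the unmarked generators. Each deletion affects only a unit disc. The squared distance rises by $O(\sqrt w)$ on the bumps, and by at most one on the remaining mass, which is $O(w)$ in that disc. The total increase is $O(n_0\sqrt w)$, so optimality forces $n_0=0$. Thus $\mathbf z=\mathbf z^*+u$ with $\max|u_i|\le\delta$.

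If the partition is kept fixed, the displacement $u$ raises the energy by $(1+t)|u|^2$. We estimate the gain from passing to the Voronoi partition. With $U_e=|u_i|+|u_j|$,

$$|y-z_i|^2-|y-z_j|^2=2\big(1+O(U_e)\big)\big(x-\tilde l_e(s)\big),\qquad\tilde l_e=l_e+O(U_e^2).$$

For $|l|\le C\delta$ and $w\le\delta$,

$$2\int_0^{|l|}(|l|-x)(1-x/w)_+\,dx\le l^2-c|l|^3/\delta .$$

The gain on a ridge is therefore at most

$$\int g_el_e^2\,ds-\frac c\delta\int g_e|l_e|^3ds+CU_e^3.$$

The bumps give no gain. The constant part gives $w\sum_e\int l_e^2\,ds+O(\sum|u_i|^3)$. Indeed, if the displacements around a corner have size $U$, more than two generators compete only on an area $O(U^2)$, where the integrand is $O(U)$. With $N=\sum_e\int g_e|l_e|^3ds$, we conclude that

$$\mathcal H(\mathbf z)-\mathcal H(\mathbf z^*)\ge\tfrac12u^{\mathsf T}Au+\frac c\delta N-C\sum|u_i|^3, \tag{10}$$

with constants independent of $\delta$ and $w$.

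Formula (2) and Hölder's inequality give

$$|u_i|\le|(Au)_i|+C\sum_{e\ni i}\Big[\Big(\int g_e|l_e|^3ds\Big)^{1/3}+wU_e\Big].$$

Cube this, sum over $i$, and absorb the last term. Since $|(Au)_i|\le C\delta$ and $0\preceq A\preceq4I$, we obtain

$$\sum|u_i|^3\le C\delta\,u^{\mathsf T}Au+CN .$$

For small $\delta$, the right side of (10) is thus at least $\frac14u^{\mathsf T}Au$. Hence $u=0$. □

### 4.2. Reduction from dense systems

**Theorem 4.1**
Let $X$ be a symmetric $n\times n$ matrix with $\kappa^{-1}I\preceq X\preceq I$, where $\kappa\ge2$. For some $k=L^2=O(n^2\log^2(n\kappa))$, one can construct in $O(k)$ operations a density on $[0,L]^2$, with $c\le\rho\le C$ and $\operatorname{Lip}\rho\le C$, such that:

1. The square grid is the unique optimal quantizer, and its Hessian satisfies $A\succeq(n\kappa)^{-C}I$.
2. Any system $Xv=g$ can be solved with relative $X$-norm error $1/2$ by $O(k)$ operations and one solve with $A$ of relative $A$-norm error $1/10$.

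*Proof*
Let $d$ be a multiple of $3$ of size $C\log(n\kappa)$, and put $L=(n+1)d$. Call the indices $d,2d,\ldots,nd$ *special*. We first construct one almost null vector for each special row and column, and then couple these vectors where they cross.

On $\mathbb R^L$, let $\Delta_\pm$ be the matrices of the forms $\sum_j(x_j\pm x_{j+1})^2$. The largest eigenvalue of $\Delta_+$ is $\sigma=2+2\cos(\pi/L)$, separated from the others by at least $c/L^2$. Its unit eigenvector $\phi$ is proportional to $\sin(\pi(j-\frac12)/L)$, so $\phi(j)\ge cL^{-3/2}$.

Define $\beta_j=(1-3\gamma)/\sigma$ for special $j$, and $\beta_j=(1-\frac92\gamma)/\sigma$ otherwise. Give the value $\beta_j$ to every side joining two squares of row $j$ or two squares of column $j$.

Let $A_0$ be the matrix (9) with $t=t_e=0$. It does not couple horizontal and vertical displacements. On the horizontal ones,

$$\tfrac12A_0=(\sigma I-\Delta_+)\otimes\operatorname{diag}(\beta_j)+I\otimes F,\qquad F=\gamma\big(\tfrac92I-\Delta_--\tfrac32E\big),$$

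where $E$ projects onto the special indices. On the vertical ones the factors are exchanged.

Let $\psi_a$ be the sequence $(-\frac12)^{|j-ad|}$, truncated to $|j-ad|\le d/3$ and normalized. Then $F\psi_a$ vanishes except near the truncation points. The matrix $\Psi=(\psi_1,\ldots,\psi_n)$ has orthonormal columns, and $\|F\Psi\|\le\varepsilon:=C2^{-d/3}$.

Since $\Delta_-\preceq4I$ and $E$ has rank $n$, at most $n$ eigenvalues of $F$ lie below $\gamma/2$. Also, $F$ is within $2\varepsilon$ of its compression to the orthogonal complement of the range of $\Psi$, extended by zero. Weyl's inequalities give

$$F\succeq\tfrac\gamma4(I-\Psi\Psi^{\mathsf T})-2\varepsilon I.$$

Let $W$ have as its $2n$ orthonormal columns the horizontal displacements $\phi\otimes\psi_a$ and the vertical displacements $\psi_b\otimes\phi$. Then

$$\|\tfrac12A_0W\|\le\varepsilon,\qquad\tfrac12A_0\succeq cL^{-2}(I-WW^{\mathsf T})-2\varepsilon I. \tag{11}$$

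Let $e$ be the side in row $ad$ between columns $bd$ and $bd+1$. For $u=W(v,v')$, we have $a_eb_e=\omega_{ab}v_av'_b$ with an explicit $\omega_{ab}\ge cL^{-3}$. Put

$$t=\frac{c'}{\kappa L^8},\qquad t_e=\frac{2t\,(I-X)_{ab}}{\omega_{ab}},$$

with $c'$ small, and let $t_e=0$ on all other sides. The resulting matrix (9) satisfies $\|A-A_0\|\le CtL^3$ and

$$\tfrac12W^{\mathsf T}(A-A_0)W=tK,\qquad K=\begin{pmatrix}I&X-I\\X-I&I\end{pmatrix}.$$

The matrix $K$ acts as $X$ on vectors $(v,v)$ and as $2I-X$ on vectors $(v,-v)$. In particular, $K\succeq\kappa^{-1}I$.

Choose the constant in $d$ so that $\varepsilon\le c't/\kappa$, and split $\frac12A$ along the range of $W$ and its complement. By (11), the first diagonal block is within $\varepsilon$ of $tK$. The second, $A_\perp$, is at least $cL^{-2}I$. The off-diagonal block has norm

$$O(tL^3)=O(\sqrt{c'})\,\big(t\kappa^{-1}L^{-2}\big)^{1/2}.$$

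For small $c'$ it follows that

$$0.99\,\hat A\preceq\tfrac12A\preceq1.01\,\hat A,\qquad\hat A=tK\oplus A_\perp. \tag{12}$$

Lemma 4.1 now gives part 1.

For part 2, put $f=2tW(g,g)$. The solution of $2\hat A\hat u=f$ is $\hat u=W(v,v)$, where $v=X^{-1}g$. By (12), any solution $\tilde u$ of $Au=f$ with relative $A$-norm error $1/10$ satisfies

$$\|\tilde u-\hat u\|_{\hat A}\le\tfrac12\|\hat u\|_{\hat A}.$$

Averaging the two halves of $W^{\mathsf T}\tilde u$ amounts to an $\hat A$-orthogonal projection, so it yields $v$ with relative $X$-norm error at most $1/2$. Finally, $W$ has $O(nLd)=O(k)$ non-zero entries. □

Rescaled to the unit square, these densities have $\Lambda=O(\sqrt k)$. Suppose their Newton systems could be solved in $k^q$ operations, $q\ge1$, up to logarithms of $k/\lambda$. Iterative refinement would then solve dense positive definite systems in $n^{2q}$ operations, up to logarithms of $n$, the condition number and the tolerance. Any exponent below the $3/2$ of nested dissection thus entails a subcubic dense solver. The exponent $1$ entails a nearly quadratic one, which is not known to exist.

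## 5. CONCLUSION

For every positive Lipschitz density on a convex polygon, positive definite Newton systems at nearly optimal configurations can be solved in nearly linear time. The same construction converges uniformly in $k$ near every non-degenerate optimal quantizer. For densities varying on the scale of a cell, a corresponding result would give a nearly quadratic solver for dense systems.

The non-linear convergence statement is local, and we do not bound the work needed to reach its neighbourhood. Nothing is gained at tessellations in which a fixed fraction of the cells are defects. We have not optimized the logarithmic factors or tested the method numerically. In three dimensions the local stability of the body-centred cubic lattice has been studied recently [26, 27], but our approach would also need a global bound on the number of defects.

## REFERENCES

1. Du Q, Faber V, Gunzburger M. Centroidal Voronoi tessellations: applications and algorithms. *SIAM Review* 1999; **41**:637–676.
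2. Lloyd S. Least squares quantization in PCM. *IEEE Transactions on Information Theory* 1982; **28**:129–137.
3. Portales L, Cazelles E, Pauwels E. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744.
4. Du Q, Emelianenko M. Acceleration schemes for computing centroidal Voronoi tessellations. *Numerical Linear Algebra with Applications* 2006; **13**:173–192.
5. Du Q, Emelianenko M. Uniform convergence of a nonlinear energy-based multilevel quantization scheme. *SIAM Journal on Numerical Analysis* 2008; **46**:1483–1502.
6. Liu Y, Wang W, Lévy B, Sun F, Yan D-M, Lu L, Yang C. On centroidal Voronoi tessellation: energy smoothness and fast computation. *ACM Transactions on Graphics* 2009; **28**(4):101.
7. Di Z, Emelianenko M, Nash S. Truncated Newton-based multigrid algorithm for centroidal Voronoi diagram calculation. *Numerical Mathematics: Theory, Methods and Applications* 2012; **5**:242–259.
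8. Hateley JC, Wei H, Chen L. Fast methods for computing centroidal Voronoi tessellations. *Journal of Scientific Computing* 2015; **63**:185–212.
9. Spielman DA, Teng S-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications* 2014; **35**:835–885.
10. Lipton RJ, Rose DJ, Tarjan RE. Generalized nested dissection. *SIAM Journal on Numerical Analysis* 1979; **16**:346–358.
11. Alon N, Yuster R. Matrix sparsification and nested dissection over arbitrary fields. *Journal of the ACM* 2013; **60**(4):25.
12. Fejes Tóth L. *Lagerungen in der Ebene, auf der Kugel und im Raum* (2nd edn). Springer: Berlin, 1972.
13. Gruber PM. Optimal configurations of finite sets in Riemannian 2-manifolds. *Geometriae Dedicata* 2001; **84**:271–320.
14. Bourne DP, Peletier MA, Theil F. Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Communications in Mathematical Physics* 2014; **329**:117–140.
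15. Tisdell JE, Choksi R, Lu XY. On the number of defects in optimal quantizers on closed surfaces: the hexagonal torus. arXiv:2503.22680.
16. Caglioti E, Golse F, Iacobelli M. Quantization of probability distributions and gradient flows in space dimension 2. *Annales de l'Institut Henri Poincaré C* 2018; **35**:1531–1555.
17. Tadmor EB, Ortiz M, Phillips R. Quasicontinuum analysis of defects in solids. *Philosophical Magazine A* 1996; **73**:1529–1563.
18. Bebendorf M, Hackbusch W. Existence of H-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik* 2003; **95**:1–28.
19. Babuška I, Lipton R. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Modeling and Simulation* 2011; **9**:373–406.
20. Ma C, Scheichl R, Dodwell T. Novel design and analysis of generalized finite element methods based on locally optimal spectral approximations. *SIAM Journal on Numerical Analysis* 2022; **60**:244–273.
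21. Kyng R, Zhang P. Hardness results for structured linear systems. In *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, 2017; 684–695.
22. de Gournay F, Kahn J, Lebrat L. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. *Numerische Mathematik* 2019; **141**:429–453.
23. Xu J. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing* 1996; **56**:215–235.
24. Edelsbrunner H, Glazyrin A, Musin OR, Nikitenko A. The Voronoi functional is maximized by the Delaunay triangulation in the plane. *Combinatorica* 2017; **37**:887–910.
25. Gruber PM. Optimum quantization and its applications. *Advances in Mathematics* 2004; **186**:456–497.
26. Luo S, Xie B. On sharp stability of the BCC quantizer. arXiv:2610.26553.
27. Aydin AD, Iacobelli M. Local crystallization in three-dimensional quantization. arXiv:2610.28547.
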